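# A Short Proof that Split and Merge Connect All Regular Selective Sum-Product Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Peharz, Gens and Domingos (2014) search the space of regular selective sum-product trees with two operators, Split and Merge, and show that these lead from any such tree to any other. We give a simpler proof of this theorem. A deepest sum node over several variables amounts to a partition of a finite set, and the operators can change this partition into any other. The partition with one block removes the node, so every tree can be reversibly dismantled, one sum at a time. No induction over the variables, case distinction at the root or auxiliary result is needed. The argument also bounds the number of operations.

## 1. Introduction

Local search is a standard way to learn the structure of a probabilistic model. A basic question about its operators is whether they are *complete*, i.e. whether every structure in the model class can be reached from every other. For Bayesian networks the answer is immediate: one deletes edges until the graph is empty, and each deletion can be undone.

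For sum-product networks (SPNs) (Poon & Domingos, 2011) the question is less obvious, because operators copy, prune and fuse whole sub-networks. Peharz et al. (2014) introduced the operators Split and Merge for regular selective sum-product trees and proved them complete (their Theorem 1). Their proof, the only one we know of, is an induction over the number of variables with separate constructions for product roots and sum roots. In this paper we show that the last step of their second construction suffices by itself, provided it is applied at a deepest sum over several variables. Such a sum plays the role of the removable edge in a Bayesian network.

Section 2 recalls SPNs. Section 3 defines the model class and the operators, states the theorem and compares the two proofs. Section 4 concludes, and the proofs are given in the appendix. Throughout, $\mathbf{X}=\{X_1,\dots,X_N\}$ is a fixed set of random variables (RVs), and $X,Y$ denote its members. The blocks of a partition are non-empty.

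## 2. Sum-Product Networks

For every $X$ we fix distribution nodes $\mathsf{D}_{X,1},\dots,\mathsf{D}_{X,K_X}$ with pairwise disjoint supports. An SPN is a rooted directed acyclic graph which has exactly these nodes as leaves, and sums and products as inner nodes. The theorem concerns structure only, so we omit the weights. We identify networks which differ only in the names of inner nodes or the order of children.

The *sub-SPN* at a node $\mathsf{N}$ consists of $\mathsf{N}$ and all nodes below it. The *index set* $I_X(\mathsf{N})$ contains those $k$ for which $\mathsf{D}_{X,k}$ lies in this sub-SPN. The *scope* of $\mathsf{N}$ is $\{X : I_X(\mathsf{N})\neq\emptyset\}$. A node is *univariate* if its scope has one element, and *multivariate* otherwise.

All SPNs are assumed to be *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

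## 3. Selective Sum-Product Trees

The model class and the operators in this section are due to Peharz et al. (2014).

### 3.1. Regular Selective Sum-Product Trees

**Definition 1.** *A sum $\mathsf{S}$ is* regular selective *w.r.t. an RV $X$ in its scope, written $\mathsf{S}\rightsquigarrow X$, if any two distinct children of $\mathsf{S}$ have disjoint sets $I_X$ and, for all $Y\neq X$, equal sets $I_Y$.*

**Definition 2.** *A* regular selective sum-product tree *(SPT) is an SPN in which no inner node has two parents and every sum is regular selective w.r.t. some RV. It is kept in the following normal form.*

- *(i) Leaves are children of sums only. A leaf in any other position is read as a sum with that leaf as its only child.*
- *(ii) Apart from such sums, every inner node has at least two children.*
- *(iii) No product is a child of a product, and no sum $\rightsquigarrow X$ is a child of a sum $\rightsquigarrow X$.*

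We write $\mathbb{T}$ for the class of these trees. Completeness, decomposability and regular selectivity at a node depend only on the index sets of its children.

We write sub-SPNs as formulas, in which repeated symbols stand for separate copies of inner nodes. A *marginal* is a sum whose children are leaves. When $X$ is understood, $[A]$ is the marginal with children $\mathsf{D}_{X,k}$, $k\in A$. A product with one factor, or a sum with one term, means that factor or term. The tree $\Pi\in\mathbb{T}$ is the product of one marginal for each RV.

### 3.2. Split and Merge

The operators use two subroutines.

**Dismiss**$(\mathsf{N},X,J)$. At each sum in the sub-SPN at $\mathsf{N}$ whose scope contains $X$, cut off the children $\mathsf{C}$ with $I_X(\mathsf{C})\subseteq J$. Discard unreachable nodes.

**ReduceNetwork.** Replace each inner node with a single child by that child, retaining the sums required by (i). Then absorb each product into its parent if that is a product. Finally, for every $X$, absorb each sum $\rightsquigarrow X$ into its parent if that is a sum $\rightsquigarrow X$.

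**Algorithm 1: Split**$(\mathsf{P},\mathsf{C}_1,\mathsf{C}_2,X,k)$

*Require:* $\mathsf{C}_1\ne\mathsf{C}_2$ are children of the product $\mathsf{P}$, with $k\in I_X(\mathsf{C}_1)$ and $|I_X(\mathsf{C}_1)|\ge 2$.

1. Make copies $\mathsf{C}_1',\mathsf{C}_2'$ of the sub-SPNs at $\mathsf{C}_1,\mathsf{C}_2$.
2. Run Dismiss$(\mathsf{C}_1',X,I_X(\mathsf{C}_1)\setminus\{k\})$ and then Dismiss$(\mathsf{C}_1,X,\{k\})$.
3. Replace the children $\mathsf{C}_1,\mathsf{C}_2$ of $\mathsf{P}$ by the single child $\mathsf{C}_1\mathsf{C}_2+\mathsf{C}_1'\mathsf{C}_2'$.
4. Run ReduceNetwork.

**Algorithm 2: Merge**$(\mathsf{S},\mathsf{C}_1,\mathsf{C}_2)$

*Require:* $\mathsf{C}_1\neq\mathsf{C}_2$ are children of a multivariate sum $\mathsf{S}\rightsquigarrow X$, and no multivariate sum strictly below $\mathsf{S}$ is $\rightsquigarrow X$.

1. Give every sum with scope $\{X\}$ in the sub-SPN at $\mathsf{C}_1$ the additional children $\mathsf{D}_{X,k}$, $k\in I_X(\mathsf{C}_2)$.
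2. Cut $\mathsf{C}_2$ off from $\mathsf{S}$ and discard unreachable nodes.
3. Run ReduceNetwork.

We have spelled out two points which the original pseudocode leaves implicit. First, Dismiss acts only on sums with $X$ in their scope, since it would otherwise erase all other RVs. Second, the precondition of Merge exempts $\mathsf{S}$ itself and the univariate sums, which are trivially regular selective. The original proof needs the same exemptions, as it merges children of a sum all of whose children are products of marginals. This is the only kind of Merge we use.

### 3.3. Completeness of the Operators

**Theorem 1** (Peharz et al., 2014)**.** *For all $\mathcal{T},\mathcal{T}'\in\mathbb{T}$, some finite sequence of Split and Merge operations leads from $\mathcal{T}$ to $\mathcal{T}'$ within $\mathbb{T}$.*

The idea is that at the bottom of a tree, Split multiplies out and Merge factors. For example, if $K_X=3$ and $\mathsf{M}_1,\mathsf{M}_2$ are marginals over two other RVs, then

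$$
\begin{aligned}
[1,2,3]\,\mathsf{M}_1\mathsf{M}_2
&\xrightarrow{\ \text{Split}\ } \big([1,2]\,\mathsf{M}_1+[3]\,\mathsf{M}_1\big)\,\mathsf{M}_2\\
&\xrightarrow{\ \text{Split}\ } [1,2]\,\mathsf{M}_1\mathsf{M}_2+[3]\,\mathsf{M}_1\mathsf{M}_2\\
&\xrightarrow{\text{Merge}} [1,2,3]\,\mathsf{M}_1\mathsf{M}_2 .
\end{aligned}
$$

Every deepest multivariate sum lies on a cycle of this kind, so it can be both removed and restored. Counting the steps gives the following bound, where $K=\max_X K_X$ and $s(\mathcal{T})$ is the number of multivariate sums in $\mathcal{T}$.

**Corollary 1.** *In Theorem 1, at most $(K-1)\big(s(\mathcal{T})+N\,s(\mathcal{T}')\big)$ operations are needed.*

The closest work is the original proof (Peharz et al., 2014), from which we take two ideas. One is to route every transformation through $\Pi$. The other is to obtain a partition of states by splitting off single states and then merging them. Earlier, Lowd & Domingos (2008) grew arithmetic circuits from a product of marginals with a related split, and Chickering et al. (1997) used splits and merges on decision graphs.

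The simplification lies in what is no longer needed. For a product root, the original proof invokes its induction hypothesis to flatten the factors. It then rebuilds them from the top: it creates sums with the required scopes, refines them by a second use of the hypothesis, regroups their children, and restores the sub-networks by a third use. For a sum root, it iterates over the top layer of sums, appeals to the product case for their children, and finishes by splitting and regrouping states.

Our proof keeps only this final step. It never transfers an unspecified sequence of operations from a sub-SPN into a larger network, where ReduceNetwork might fuse the sub-SPN with its parent. All intermediate networks are written down explicitly, so we also do not need the general fact that the operators preserve $\mathbb{T}$ (their Proposition 1).

## 4. Conclusion

Split and Merge are complete because a deepest multivariate sum can be removed reversibly. The proof uses only a small part of the neighborhood they define: Splits whose second factor is a marginal, and Merges at sums whose children are all products of marginals. It relies on inner nodes having a single parent, and makes no claim about networks with shared components.

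## Proofs

**Theorem 1.** *For all $\mathcal{T},\mathcal{T}'\in\mathbb{T}$, some finite sequence of Split and Merge operations leads from $\mathcal{T}$ to $\mathcal{T}'$ within $\mathbb{T}$.*

*Proof.* Products are multivariate by (ii) and decomposability. Hence a univariate sum has no product as a child, and by (iii) no sum either, so it is a marginal. The children of a product are sums by (i) and (iii). Thus, if the sub-SPN at an inner node contains no multivariate sum, it is a product of marginals. In particular, $\Pi$ is the only tree without multivariate sums.

It therefore suffices to connect each $\mathcal{T}\neq\Pi$, in both directions, to a tree with fewer multivariate sums. Repeating this connects every tree to $\Pi$ in both directions.

Let $\mathsf{S}\rightsquigarrow X$ be a deepest multivariate sum of $\mathcal{T}$, and let $I=I_X(\mathsf{S})$. The children of $\mathsf{S}$ are products of marginals. By Definition 1, their marginals over $X$ have disjoint index sets, and their remaining marginals $\mathsf{M}_1,\dots,\mathsf{M}_r$, $r\geq1$, are the same in every child. So the sub-SPN at $\mathsf{S}$ is

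$$
\sum_{A\in\pi}\,[A]\,\mathsf{M}_1\cdots\mathsf{M}_r \tag{1}
$$

for some partition $\pi=\pi_0$ of $I$.

For an arbitrary partition $\pi$ of $I$, let $\mathcal{T}_\pi$ be $\mathcal{T}$ with (1) in place of this sub-SPN. For $\pi=\{I\}$, (1) is a product, which we absorb into its parent if that is a product too. The substitution preserves index sets and the normal form, so $\mathcal{T}_\pi\in\mathbb{T}$. Since $\mathcal{T}_{\{I\}}$ has one multivariate sum fewer than $\mathcal{T}=\mathcal{T}_{\pi_0}$, it suffices to show that the trees $\mathcal{T}_\pi$ can all be reached from each other.

Any partition can be turned into any other by detaching elements until all blocks are singletons, and then joining blocks. We realize both moves on $\mathcal{T}_\pi$.

*Joining blocks $A$ and $B$.* Apply Merge to the two corresponding terms of (1). This is allowed, as no multivariate sum lies below the top node of (1). It turns $[A]$ into $[A\cup B]$ and deletes the term of $B$, which after reduction gives the required tree.

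*Detaching $k$ from a block $A$ with $|A|\ge2$.* Let $\mathsf{P}$ be the product node carrying the factors of the term $[A]\,\mathsf{M}_1\cdots\mathsf{M}_r$. Put $\mathsf{U}_0=[A]$ and

$$
\mathsf{U}_j=[A\setminus\{k\}]\,\mathsf{M}_1\cdots\mathsf{M}_j+[\{k\}]\,\mathsf{M}_1\cdots\mathsf{M}_j,\qquad j=1,\dots,r. \tag{2}
$$

For $j=1,\dots,r$ in turn, apply Split$(\mathsf{P},\mathsf{U}_{j-1},\mathsf{M}_j,X,k)$, which is allowed since $I_X(\mathsf{U}_{j-1})=A$. It separates the $k$-part of $\mathsf{U}_{j-1}$ from the rest and multiplies each by $\mathsf{M}_j$. That is, it replaces the children $\mathsf{U}_{j-1},\mathsf{M}_j$ of $\mathsf{P}$ by $\mathsf{U}_j\rightsquigarrow X$. For $j<r$, the node $\mathsf{P}$ keeps its index sets and still has the child $\mathsf{M}_{j+1}$, so it survives the reduction and the network stays in $\mathbb{T}$.

After step $r$, the term of $A$ has become $\mathsf{U}_r$. If $\pi$ has other blocks, $\mathsf{U}_r$ is absorbed into the sum (1). Otherwise $\mathsf{U}_r$ stands where $\mathsf{S}$ stands in $\mathcal{T}$, and it is not absorbed because $\mathcal{T}$ satisfies (iii). Either way we obtain the tree of the partition in which $A$ is replaced by $A\setminus\{k\}$ and $\{k\}$. □

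**Corollary 1.** *In Theorem 1, at most $(K-1)\big(s(\mathcal{T})+N\,s(\mathcal{T}')\big)$ operations are needed.*

*Proof.* Removing a sum, i.e. passing from $\pi_0$ to $\{I\}$, takes at most $K-1$ Merges. Restoring it takes at most $K-1$ detachments of $r\le N-1$ Splits each, followed by at most $K-1$ Merges, so at most $N(K-1)$ operations. The path from $\mathcal{T}$ through $\Pi$ to $\mathcal{T}'$ consists of $s(\mathcal{T})$ removals and $s(\mathcal{T}')$ restorations. □
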